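# Federated Averaging on Quadratics under Hessian Similarity: The Exact Worst-Case Contraction Rate and the Error Caused by Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bound of Wang et al. for Federated Averaging (FedAvg) on heterogeneous quadratics has two terms. One decays at the rate of the flattest worker, and the other contains the unevaluated distance between the limit of FedAvg and the optimum. We sharpen both terms for exact gradients, full participation and constant learning rates, with local rate at most $1/L$. The local Hessians have eigenvalues in $[\mu,L]$, where $\mu=0$ is allowed, and they need not commute. Their average is at least $mI\succ0$, and their mean-square deviation is at most $\tau^2$. We find the exact worst-case contraction factor, in closed form, for every number of local iterations. For a range of global rates that includes plain averaging, we also bound the error caused by differing local minima after any number of rounds. This bound is optimal up to a factor 64 when $L\ge 2m$, and it is asymptotically exact as $\tau\to0$. For general smooth convex objectives with a common minimizer and a global rate of at most one, FedAvg keeps at least half of the progress per round that is guaranteed for quadratics.**

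***Index Terms*—Federated Learning, Data Heterogeneity, Hessian Similarity**

## I. Introduction

In federated optimization, $n$ workers jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

and only worker $i$ has access to $f_i$. We write $x^*$ for the solution and $\mathbb E_i$ for the average over the workers. We study FedAvg [2] with $K$ local iterations, $R$ rounds, local learning rate $\gamma$ and global learning rate $\eta$. Plain averaging corresponds to $\eta=1$.

> **Algorithm 1: FedAvg.** For $r=0,\dots,R-1$:
> 1. Each worker sets $x_i^{r,0}=\bar x^r$ and computes $x_i^{r,j+1}=x_i^{r,j}-\gamma\nabla f_i(x_i^{r,j})$ for $j=0,\dots,K-1$.
> 2. The server sets $\bar x^{r+1}=\bar x^r+\eta\,(\mathbb E_i x_i^{r,K}-\bar x^r)$.

Wang et al. [1] proposed to measure heterogeneity through the minima of the objectives. Their Theorem 1 treats quadratics whose local Hessians have eigenvalues in $[\mu,L]$ with $\mu>0$. For $\eta=1$ and $\gamma<1/L$, it states that

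$$\|\bar x^R-x^*\|^2\le 2(1-\gamma\mu)^{2KR}\|\bar x^0-x^*\|^2+2\big(1-(1-\gamma L)^{KR}\big)^2\|\hat x-x^*\|^2,\tag{2}$$

where $\hat x$ is the point to which FedAvg converges.

This bound has two limitations. Its first term stops decaying when a single worker has a flat direction, as happens whenever a least-squares worker has fewer samples than parameters. Its second term does not say how large $\|\hat x-x^*\|$ can be.

We address both limitations using the global curvature $m$ and the Hessian dissimilarity $\tau$. All results assume $\gamma\le 1/L$.

- For quadratics, we find the exact worst-case contraction factor of one round (Lemma 1 and Theorem 2(a)). Singular and noncommuting local Hessians are allowed.
- For quadratics and $\eta\le1/(1-(1-\gamma L)^K)$, we bound the error caused by heterogeneity (Theorem 1). When $L\ge2m$, a lower bound matches it up to a factor 64, uniformly in all parameters (Theorem 2(b)).
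- For quadratics with $\mu=0$ and a tuned global rate, local iterations improve the worst-case contraction if and only if $\tau^2<m(L-m)$ (Corollary 2).
- For smooth convex objectives with a common minimizer and $\eta\le1$, we determine the worst-case progress per round up to a factor 2 (Theorem 3).

## II. Related Works

Many analyses of FedAvg measure heterogeneity through gradients [3]–[5]. For quadratics, the convergence point is described in [6], [7], and the drift $z$ used below is, up to scaling, the average drift at the optimum of [8]. Mangold et al. [9] expand the bias to first order in $\gamma$. M. Wang [10] finds the exact worst-case bias per unit of gradient heterogeneity, for $\mu>0$ and without Hessian similarity. Our Lemma 3 is the analogue, for heterogeneity on the minima, of the scalar instances in [10].

The closest works are those of Patel et al. on second-order heterogeneity. In [11], [12], the gap $\|\hat x-x^*\|$ for quadratics is bounded by multiples of $\tau/\mu$ times the spread of the minima, and [13] gives convergence rates under strong convexity. These results need $\mu>0$. Corollary 1 replaces $\mu$ by $m$ and identifies the best prefactor.

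For general convex objectives, [14] proves sublinear upper and lower bounds. With a common minimizer and a uniform similarity assumption, restarting their upper bound leads to the order $L/(Km)+\tau^2/m^2$ that also appears in Remark 3. We do not claim that order as new. Our contribution to the rate is the exact factor, for the last iterate, without restarts and under mean-square similarity.

Two further ideas come from earlier work. Comparing local iterates with a single-machine sequence is used in [14]; our proofs use a deliberately shrunken sequence. The extremal two-point law in Lemma 1 is the one behind Bennett's inequality [15]. Its scalar proof does not directly apply here, because the mean Hessian need not commute with the local ones.

## III. Motivation: The Flattest Worker Does Not Determine the Rate

Let $d=1$ and $L\ge 2m$, and let all workers share a minimizer. We compare two populations with global curvature $m$.

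In the first, half of the workers are flat and half have curvature $2m$. One round of plain averaging multiplies the error by $\frac12+\frac12(1-2\gamma m)^K$, which tends to $\frac12$ as $K$ grows. In the second, a fraction $m/L$ has curvature $L$ and the rest are flat. The factor is then at least $1-m/L$ for every $K$. Bound (2) predicts no decay in either case. The two populations differ in the variance of their curvatures.

The second term of (2) also needs a new estimate. Equation (17) of [1] asserts that $\|\hat x-x^*\|\le\|\mathbb E_ix_i^*-x^*\|$, where $x_i^*$ minimizes $f_i$. This does not hold in general. Take three scalar workers with curvatures $1,2,3$ and minimizers $1,-2,1$. Then $\mathbb E_ix_i^*=x^*=0$, but $K=2$ gives $\hat x=-\gamma/(6-7\gamma)\neq0$.

## IV. Theoretical Results

### A. Convergence Analysis for Quadratic Functions

*1) Preliminaries:* Let

$$f_i(x)=c_i+\tfrac12(x-x_i^*)^TA_i(x-x_i^*),\qquad A=\mathbb E_iA_i,$$

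with $A_i$ symmetric. If $A_i$ is singular, $x_i^*$ may be any minimizer of $f_i$. The global minimizer satisfies $\mathbb E_iA_i(x_i^*-x^*)=0$.

*Assumption 1 (Curvature):* We have $\mu I\preceq A_i\preceq LI$ and $A\succeq mI$, where $0\le\mu\le m<L$ and $m>0$.

*Assumption 2 (Hessian Similarity):* $\mathbb E_i(A_i-A)^2\preceq\tau^2I$.

*Assumption 3 (Heterogeneity on the Minima):* $\mathbb E_i\|x_i^*-x^*\|^2\le\Delta^2$.

Assumption 2 is the quadratic case of the mean-square assumption in [14]. It holds automatically for $\tau\ge(L-\mu)/2$, so the setting of [1] is included.

Throughout, $0<\gamma\le1/L$. Define

$$\phi_j(\lambda)=1-(1-\gamma\lambda)^j,\qquad \phi=\phi_K,\qquad h=\phi(L),\qquad Q(\lambda)=\gamma\sum_{j=0}^{K-1}(1-\gamma\lambda)^j .$$

On $[0,L]$, the function $\phi(\lambda)=\lambda Q(\lambda)$ is increasing and concave, and $Q$ is positive and nonincreasing.

The contraction rate is described by

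$$\lambda_+=\min\Big\{L,\ m+\frac{\tau^2}{m-\mu}\Big\},\qquad p=\frac{m-\mu}{\lambda_+-\mu},\qquad \ell=(1-p)\,\phi(\mu)+p\,\phi(\lambda_+),\tag{3}$$

with $\lambda_+=L$ if $m=\mu$. Let $\nu_\tau$ be the law with mass $1-p$ at $\mu$ and mass $p$ at $\lambda_+$. It has mean $m$ and variance at most $\tau^2$, and $\ell=\mathbb E_{\nu_\tau}\phi$. Concavity gives $hm/L\le\ell\le\phi(m)$.

The amount of local work is described by

$$\delta=\frac{\gamma}{Q(m)}\sum_{j=0}^{K-1}(1-\gamma m)^{K-1-j}\phi_j(L)=\frac{L}{L-m}\Big(1-\frac{Q(L)}{Q(m)}\Big),\tag{4}$$

where the second form follows by summing the geometric series. Thus $\delta$ is a weighted mean of the nondecreasing sequence $\phi_j(L)$, with nondecreasing weights. Chebyshev's sum inequality and $\phi_j+\phi_{K-1-j}\ge\phi_{K-1}$ give

$$\tfrac12\phi_{K-1}(L)\le\frac1K\sum_{j=0}^{K-1}\phi_j(L)=1-\frac{Q(L)}{Q(0)}\le\delta\le\phi_{K-1}(L).\tag{5}$$

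We will also use the elementary bounds

$$\frac{jx}{1+jx}\le1-(1-x)^j\le\min\{1,jx\},\qquad x\in[0,1].\tag{6}$$

They show that $\delta$ is of order $\min\{1,\gamma(K-1)L\}$.

A local run returns $\bar x^r-\phi(A_i)(\bar x^r-x_i^*)$. Put $B=\mathbb E_i\phi(A_i)$ and $z=\mathbb E_i\phi(A_i)(x_i^*-x^*)$. Unrolling the rounds gives

$$\bar x^R-x^*=(I-\eta B)^R(\bar x^0-x^*)+\psi(B)z,\qquad \psi(b)=\eta\sum_{r=0}^{R-1}(1-\eta b)^r.\tag{7}$$

For $\eta\le1/h$, the function $\psi$ is nonincreasing on $(0,h]$, and (6) gives

$$\Big(b+\frac1{\eta R}\Big)^{-1}\le\psi(b)\le\min\Big\{\eta R,\frac1b\Big\}.\tag{8}$$

We allow $R=\infty$, in which case $\psi(b)=1/b$ and $\bar x^\infty=\hat x=x^*+B^{-1}z$.

*2) Convergence Analysis:* We first control $B$ and then $z$.

*Lemma 1 (Contraction in One Round):* Under Assumptions 1 and 2, $\ell I\preceq B\preceq hI$.

*Proof:* The upper bound holds because $\phi\le h$ on $[\mu,L]$.

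Suppose that $\lambda_+=L$. The concave function $\phi$ lies above its chord $c$ on $[\mu,L]$, and $c$ is affine and increasing. Hence $B\succeq c(A)\succeq c(m)I=\ell I$.

Now suppose that $\lambda_+<L$. Write

$$t_\mu=1-\gamma\mu,\qquad t_m=1-\gamma m,\qquad t_+=1-\gamma\lambda_+,\qquad g=t_\mu-t_+ .$$

By (3), $t_m-t_+=(1-p)g$ and $\gamma^2\tau^2=p(1-p)g^2$. We also have

$$g\sum_{k=0}^{j-1}t_\mu^{\,j-1-k}t_+^{\,k}=t_\mu^{\,j}-t_+^{\,j}.\tag{9}$$

Equip $(\mathbb R^d)^n$ with the inner product $\mathbb E_i\langle u_i,v_i\rangle$. The map $Jv=(v,\dots,v)$ is an isometry, and its adjoint $J^*$ averages over the workers. Let $T$ be block diagonal with blocks $I-\gamma A_i$. Then $T$ is self-adjoint, $\|T\|\le t_\mu$, and $J^*T^KJ=I-B$.

Introduce a shrunken global step and its residual,

$$S=\frac{t_+}{t_m}(I-\gamma A),\qquad W=TJ-JS .$$

Since $\|I-\gamma A\|\le t_m$, we have $\|S\|\le t_+$. The $i$th block of $Wv$ is

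$$\Big(1-\frac{t_+}{t_m}\Big)(I-\gamma A)v-\gamma(A_i-A)v .$$

The first part is the same for all workers and has norm at most $(1-p)g\|v\|$. The second part averages to zero, so it is orthogonal to the first. Its norm is at most $\gamma\tau\|v\|$ by Assumption 2. Therefore

$$\|J^*W\|\le(1-p)g,\qquad \|W\|^2\le(1-p)^2g^2+p(1-p)g^2=(1-p)g^2.\tag{10}$$

Induction on $TJ=JS+W$ gives

$$T^jJ=JS^j+\sum_{k=0}^{j-1}T^{j-1-k}WS^k.\tag{11}$$

We use this identity twice. Multiplying it by $W^*$ and applying (9) and (10) yields

$$\|W^*T^jJ\|\le(1-p)g\,t_+^{\,j}+(1-p)g\,(t_\mu^{\,j}-t_+^{\,j})=(1-p)g\,t_\mu^{\,j}.$$

The adjoint $J^*T^jW$ obeys the same bound. Multiplying (11) by $J^*$, with $j=K$, now yields

$$\|I-B\|\le t_+^K+(1-p)g\sum_{k=0}^{K-1}t_\mu^{K-1-k}t_+^{\,k}=p\,t_+^K+(1-p)\,t_\mu^K=1-\ell.\qquad\blacksquare$$

*Lemma 2 (Drift in One Round):* Let Assumptions 1 and 2 hold. For any $x$, put $u_i=x_i^*-x$. Then

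$$\mathbb E_i\phi(A_i)u_i=\phi(A)(x^*-x)-\gamma\sum_{j=0}^{K-1}(I-\gamma A)^{K-1-j}e_j,$$

where $\|e_j\|\le\tau\big(\mathbb E_i\|\phi_j(A_i)u_i\|^2\big)^{1/2}$.

*Proof:* The displacements $y_i^j=\phi_j(A_i)u_i$ satisfy $y_i^0=0$ and $y_i^{j+1}=y_i^j+\gamma A_i(u_i-y_i^j)$. Set $e_j=\mathbb E_i(A_i-A)y_i^j$. Averaging over the workers gives

$$\mathbb E_iy_i^{j+1}=(I-\gamma A)\,\mathbb E_iy_i^j+\gamma A(x^*-x)-\gamma e_j,$$

and unrolling this recursion proves the identity. For a unit vector $w$, we have $\langle w,e_j\rangle=\mathbb E_i\langle(A_i-A)w,y_i^j\rangle$. Cauchy–Schwarz and Assumption 2 give the bound. ∎

*Theorem 1:* Let Assumptions 1–3 hold, and let $0<\gamma\le1/L$ and $0<\eta\le1/h$. Put $N=\psi(\ell)=\big(1-(1-\eta\ell)^R\big)/\ell$. Then Algorithm 1 satisfies

$$\|\bar x^R-x^*\|\le\underbrace{(1-\eta\ell)^R\|\bar x^0-x^*\|}_{\text{initialization}}+\underbrace{F\Delta}_{\text{heterogeneity}},\qquad F=\delta\min\big\{\tau Q(m)N,\ \sqrt{hN},\ hN\big\}.\tag{12}$$

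*Proof:* Lemma 1 bounds the first term of (7) and gives $\|\psi(B)\|\le N$. It remains to show that $\|\psi(B)z\|\le F\Delta$.

Apply Lemma 2 with $x=x^*$. Since $\|e_j\|\le\tau\phi_j(L)\Delta$, definition (4) gives $\|z\|\le\delta\tau Q(m)\Delta$. This proves the bound with the first entry of the minimum.

For the other two entries, let $\chi(\lambda)=\phi(\lambda)-Q(L)\lambda$. By (5), on $[0,L]$ we have

$$0\le\chi(\lambda)=\phi(\lambda)\Big(1-\frac{Q(L)}{Q(\lambda)}\Big)\le\delta\phi(\lambda).$$

Hence $\chi^2\le\delta^2h\phi$. Moreover, $z=\mathbb E_i\chi(A_i)(x_i^*-x^*)$, because $\mathbb E_iA_i(x_i^*-x^*)=0$. For a unit vector $w$ and $v=\psi(B)w$, it follows that

$$\langle w,\psi(B)z\rangle=\mathbb E_i\langle\chi(A_i)v,\,x_i^*-x^*\rangle\le\delta\Delta\sqrt{h\,\langle v,Bv\rangle}.$$

Finally, $\langle v,Bv\rangle\le\max_{b\in[\ell,h]}b\,\psi(b)^2\le\min\{N,hN^2\}$, since $b\psi(b)\le1$ and $\psi(b)\le N$. ∎

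*Remark 1 (Relation to the Earlier Bound):* We have $1-\ell\le(1-\gamma\mu)^K$, with strict inequality whenever $m>\mu$. The factor $1-\ell$ stays below one even when $\mu=0$. Also, $\psi(B)z=(I-(I-\eta B)^R)(\hat x-x^*)$. The term $F\Delta$ in (12) can therefore be replaced by $(1-(1-\eta h)^R)\|\hat x-x^*\|$ whenever that is smaller. For $\eta=1$, this version implies (2).

*3) Matching Lower Bounds:* Fix $\mu,m,L,\tau,\gamma,\eta,K,R$ as in Theorem 1. Let $\mathcal E(D,\Delta)$ be the supremum of $\|\bar x^R-x^*\|$ over all $n$ and $d$, all instances satisfying Assumptions 1–3, and all starting points with $\|\bar x^0-x^*\|\le D$.

Call a finitely supported law $\nu$ on $[\mu,L]$ *admissible* if its mean is at least $m$ and its variance is at most $\tau^2$. For such a law, define

$$\varrho(\nu)^2=\min_{c\in\mathbb R}\mathbb E_\nu\big(\phi(\lambda)-c\lambda\big)^2 .$$

*Lemma 3 (Scalar Instances):* Let $\nu$ be admissible and let $b=\mathbb E_\nu\phi$. Then

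$$\mathcal E(D,\Delta)\ge(1-\eta b)^RD+\psi(b)\varrho(\nu)\Delta .$$

*Proof:* First let the masses of $\nu$ be rational. Take scalar workers whose curvatures $\lambda_i$ have empirical law $\nu$. Let $\xi(\lambda)=\phi(\lambda)-c\lambda$, with $c$ the minimizer above. Then $\mathbb E_\nu[\lambda\xi]=0$ and $\mathbb E_\nu[\phi\xi]=\mathbb E_\nu\xi^2=\varrho(\nu)^2$.

Set $x_i^*=\Delta\,\xi(\lambda_i)/\varrho(\nu)$, or $x_i^*=0$ if $\varrho(\nu)=0$. Then $x^*=0$, Assumptions 1–3 hold, $B=b$, and $z=\varrho(\nu)\Delta$. Equation (7) with $\bar x^0=D$ gives the claim.

If $\tau=0$, then $\nu$ is a point mass and is already covered. Otherwise, move each atom $\lambda$ to $(1-\varepsilon)\lambda+\varepsilon L$. This makes both moment constraints strict, so the masses can be approximated by rationals without losing admissibility. The claimed bound is continuous in the atoms and the masses, and we let $\varepsilon\to0$. ∎

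*Theorem 2:* In the setting of Theorem 1, the following hold.

(a) The contraction factor is exact: $\mathcal E(D,0)=(1-\eta\ell)^RD$.

(b) The heterogeneity term satisfies $\dfrac{L-m}{32L}\,F\Delta\le\mathcal E(0,\Delta)\le F\Delta$.

(c) If $K\ge2$ and $\Delta>0$, then $\mathcal E(0,\Delta)/(F\Delta)\to1$ as $\tau\to0$ with the other parameters fixed.

In particular, when $L\ge2m$, the whole bound (12) is optimal up to an absolute constant.

*Proof:* The upper bounds follow from Theorem 1. For (a), apply Lemma 3 to $\nu_\tau$.

(b) We may assume $K\ge2$ and $\tau>0$, since otherwise $F=0$. Choose $\lambda_1\in(m,L)$ with $\phi(\lambda_1)=(\phi(m)+h)/2$. The identity $Q=\gamma\sum_{j<K}(1-\phi)^{j/K}$ shows that $Q$ is a concave function of $\phi$. Together with (4), this gives

$$Q(\lambda_1)-Q(L)\ge\frac{Q(m)-Q(L)}2=\frac{L-m}{2L}\,\delta Q(m).\tag{13}$$

We also have $\lambda_1=\phi(\lambda_1)/Q(\lambda_1)\ge h/(2Q(m))$. Put

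$$y=\tfrac12\min\big\{\tau Q(m),\sqrt{h/N},\,h\big\},\qquad s=\frac{y}{Q(m)},\qquad p_1=\frac{s^2}{2\lambda_1^2},\qquad p_2=\frac{s^2}{2L^2}.$$

Then $F=2\delta yN$, $s\le\tau/2$, and $p_1+p_2\le4y^2/h^2\le1$.

Let $\nu$ place mass $p_1$ at $\lambda_1$ and mass $p_2$ at $L$, and distribute the remaining mass according to $\nu_{\tau/\sqrt2}$. Its mean is at least $m$, and $\mathbb E_\nu(\lambda-m)^2\le\tau^2/2+s^2\le\tau^2$. So $\nu$ is admissible.

Replacing $\tau$ by $\tau/\sqrt2$ in (3) does not increase $\lambda_+$ and at most doubles $p$. The mean of $\phi$ under $\nu_{\tau/\sqrt2}$ is thus at most $2\ell$. Since $\ell\le1/N$ by (8), we obtain

$$b=\mathbb E_\nu\phi\le2\ell+\frac{4y^2}{h}\le\frac3N .$$

Since also $1/(\eta R)\le1/N$, (8) gives $\psi(b)\ge N/4$.

Keeping only the two added masses in the definition of $\varrho$, we find

$$\varrho(\nu)^2\ge\min_c\frac{s^2}2\Big[(Q(\lambda_1)-c)^2+(Q(L)-c)^2\Big]=\frac{s^2}4\big(Q(\lambda_1)-Q(L)\big)^2 .$$

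By (13), $\varrho(\nu)\ge\frac{L-m}{4L}\delta y$. Lemma 3 now gives

$$\mathcal E(0,\Delta)\ge\frac N4\cdot\frac{L-m}{4L}\,\delta y\,\Delta=\frac{L-m}{32L}F\Delta .$$

(c) For small $\tau$, let $\nu$ place mass $w=\tau^2/(L-m)^2$ at $L$ and the rest at $m$. This law is admissible, and

$$\varrho(\nu)^2=\frac{w(1-w)\,m^2L^2\,(Q(m)-Q(L))^2}{(1-w)m^2+wL^2}.$$

As $\tau\to0$, (4) gives $\varrho(\nu)/\tau\to\delta Q(m)$. Both $\mathbb E_\nu\phi$ and $\ell$ tend to $\phi(m)$, and $F=\delta\tau Q(m)N$ for small $\tau$. Lemma 3 completes the proof. ∎

We can now evaluate the quantity left open in (2).

*Corollary 1 (The Convergence Point):* Let Assumptions 1–3 hold and let $\gamma\le1/L$. Let $\sigma^2=\mathbb E_i\|x_i^*-\mathbb E_kx_k^*\|^2$ be the variance of the local minima, so that $\sigma\le\Delta$. Then

$$\|\hat x-x^*\|\le\frac{\delta\tau}{m}\,\sigma,\tag{14}$$

and no factor smaller than $\delta/m$ is valid for all $\tau$. Moreover, the supremum of $\|\hat x-x^*\|$ lies between $\frac{L-m}{32L}$ and $1$ times

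$$\delta\min\big\{\tau/m,\ \sqrt{h/\ell}\big\}\,\Delta.\tag{15}$$

*Proof:* Put $u_i=x_i^*-\hat x$, so that $\mathbb E_i\phi(A_i)u_i=0$. Let $\omega^2=\mathbb E_i\|\phi(A_i)u_i\|^2$. Then

$$\omega^2\le h\,\mathbb E_i\langle\phi(A_i)u_i,u_i\rangle=h\,\mathbb E_i\langle\phi(A_i)u_i,\,u_i-\mathbb E_ku_k\rangle\le h\omega\sigma,$$

so $\omega\le h\sigma$. For $j\le K$, the function $\phi_j=1-(1-\phi)^{j/K}$ is convex in $\phi$ and vanishes at $\phi=0$. Hence $\phi_j\le\phi_j(L)\,\phi/h$ on $[0,L]$.

Lemma 2 with $x=\hat x$ therefore gives $\|e_j\|\le\tau\phi_j(L)\sigma$ and

$$\phi(A)(x^*-\hat x)=\gamma\sum_{j=0}^{K-1}(I-\gamma A)^{K-1-j}e_j .$$

Since $\phi(A)\succeq mQ(m)I$, definition (4) yields (14). The sharpness of the factor follows from Theorem 2(c) with $R=\infty$.

The upper bound (15) combines (14) with Theorem 1 for $R=\infty$. For the lower bound, note that $N=1/\ell$ and $\ell\le\phi(m)\le h$. Thus $F\Delta$ is at least (15), and Theorem 2(b) applies. ∎

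*Remark 2 (The Effect of More Local Iterations):* Let $\gamma=1/L$, $K\ge2$ and $L\ge2m$. If $\mu=m$, the worst-case gap has order $\min\{\tau/m,\sqrt{1+L/(Km)}\}\,\Delta$. For strongly dissimilar workers, it is therefore largest at small $K\geq2$ and then shrinks. If $\mu=0$, it has order $\min\{\tau/m,\sqrt{L/m}\}\,\Delta$ for every $K\ge2$. So this benefit of long local runs depends on local strong convexity.

### B. Consequences for the Two-Stage Learning Rates

Lemma 1 also identifies the best global rate for worst-case contraction toward $\hat x$.

*Corollary 2:* Let $\gamma\le1/L$ and $\eta>0$. The supremum of $\|I-\eta B\|$ under Assumptions 1 and 2 equals $\max\{1-\eta\ell,\ \eta h-1\}$. It is minimized by $\eta=2/(h+\ell)$, where it equals $(h-\ell)/(h+\ell)$. If $\mu=0$ and $K\ge2$, this value is smaller than the value $(L-m)/(L+m)$ of gradient descent if and only if $\tau^2<m(L-m)$.

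*Proof:* Lemma 1 gives the upper bound. The instances of Lemma 3 for $\nu_\tau$ have $B$ arbitrarily close to $\ell$, and the instance $A_i=LI$ has $B=hI$. The best $\eta$ equates the two entries of the maximum. For $\mu=0$, we have

$$\frac h\ell=\frac Lm\cdot\frac{Q(L)}{Q(\lambda_+)}.$$

Since $Q$ is strictly decreasing for $K\ge2$, this ratio is below $L/m$ exactly when $\lambda_+<L$. ∎

*Remark 3 (How Many Local Iterations Are Useful):* For $\mu=0$ and $\gamma=1/L$, (6) gives $\Lambda/2\le1/\ell\le\Lambda$, where

$$\Lambda=\frac{L}{Km}+\min\Big\{\frac Lm,\ 1+\frac{\tau^2}{m^2}\Big\}.$$

The worst-case progress per round thus grows linearly in $K$ until $K\approx L/\lambda_+$, and then it saturates.

*Remark 4 (Indefinite Local Hessians):* The proof of Lemma 1 never uses $\mu\ge0$, so the lemma also covers nonconvex quadratic workers. In that case $\ell$ may be negative. If $\ell>0$, FedAvg with $\eta\le1/h$ converges on every instance. If $\ell<0$, a scalar instance close to $\nu_\tau$ has $B<0$, and FedAvg diverges on it for every $\eta>0$.

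## V. Beyond Quadratic Functions

The residual estimate in Lemma 1 does not need linearity. Using it once instead of twice costs at most a factor 2.

*Theorem 3:* Let $\mu,m,L$ be as in Assumption 1. Let each $f_i$ be $L$-smooth and $\mu$-strongly convex (convex if $\mu=0$), and let $f$ be $m$-strongly convex. Suppose that, for all $x$,

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x^*)-\nabla f(x)\|^2\le\tau^2\|x-x^*\|^2 .$$

Put $\zeta_*^2=\mathbb E_i\|\nabla f_i(x^*)\|^2$. If $0<\gamma\le1/L$ and $0<\eta\le1$, then

$$\|\bar x^R-x^*\|\le\Big(1-\frac{\eta\ell}2\Big)^R\|\bar x^0-x^*\|+\frac{2Q(\mu)}{\ell}\,\zeta_* .$$

*Proof:* Translate so that $x^*=0$, and define $t_\mu,t_m,t_+,g$ as in Lemma 1. We use two standard facts [16]. A gradient step of size $\gamma\le1/L$ on an $L$-smooth, $a$-strongly convex function is $(1-\gamma a)$-Lipschitz. A convex $\beta$-smooth function $q$ satisfies $\|\nabla q(v)-\nabla q(0)\|^2\le\beta\langle\nabla q(v)-\nabla q(0),v\rangle$.

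Let $G_i(v)=\nabla f_i(v)-\nabla f_i(0)$, so that $\mathbb E_iG_i=\nabla f$. We choose a map $S$ with $\|S(v)\|\le t_+\|v\|$ such that $W_i(v)=v-\gamma G_i(v)-S(v)$ satisfies

$$\mathbb E_i\|W_i(v)\|^2\le(1-p)g^2\|v\|^2.\tag{16}$$

If $\lambda_+<L$, take $S(v)=\frac{t_+}{t_m}(v-\gamma\nabla f(v))$. The orthogonal decomposition that proved (10) then proves (16).

If $\lambda_+=L$, take $S(v)=t_+v$, so that $W_i(v)=\gamma(Lv-G_i(v))$. The function $\frac L2\|v\|^2-f_i(v)$ is convex and $(L-\mu)$-smooth. Hence

$$\mathbb E_i\|W_i(v)\|^2\le\gamma^2(L-\mu)\langle Lv-\nabla f(v),v\rangle\le\gamma^2(L-\mu)(L-m)\|v\|^2,$$

which is (16).

Fix a round $r$. Set $v_0=\bar x^r$, $v_{j+1}=S(v_j)$ and $\varepsilon_j^2=\mathbb E_i\|x_i^{r,j}-v_j\|^2$. Worker $i$'s gradient step maps $v_j$ to $v_{j+1}+W_i(v_j)-\gamma\nabla f_i(0)$. The Lipschitz property and Minkowski's inequality give

$$\varepsilon_{j+1}\le t_\mu\varepsilon_j+\sqrt{1-p}\;g\,t_+^{\,j}\|\bar x^r\|+\gamma\zeta_*,\qquad \varepsilon_0=0 .$$

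By (9),

$$\|\mathbb E_ix_i^{r,K}\|\le\|v_K\|+\varepsilon_K\le\Big(t_+^K+\sqrt{1-p}\,(t_\mu^K-t_+^K)\Big)\|\bar x^r\|+Q(\mu)\zeta_* .$$

Since $\sqrt{1-p}\le1-p/2$, the coefficient of $\|\bar x^r\|$ is at most

$$1-\phi(\mu)-\frac p2\big(\phi(\lambda_+)-\phi(\mu)\big)\le1-\frac\ell2 .$$

For $\eta\le1$, it follows that $\|\bar x^{r+1}\|\le(1-\eta\ell/2)\|\bar x^r\|+\eta Q(\mu)\zeta_*$. Iterating this inequality proves the theorem. ∎

*Remark 5 (Tightness):* When the workers share a minimizer, $\zeta_*=0$ and the convergence is linear. Quadratics belong to the class, so Theorem 2(a) shows that $\ell/2$ cannot be replaced by anything larger than $\ell$. We do not claim that the term containing $\zeta_*$ is optimal.

## VI. Conclusion

For quadratics with $\gamma\le1/L$, we have determined the exact worst-case contraction of FedAvg under mean-square Hessian similarity, including singular and noncommuting local Hessians. For $\eta\le1/h$ and $L\ge2m$, we have also determined the error caused by differing minima up to an absolute constant, after any number of rounds. For smooth convex objectives with a common minimizer and $\eta\le1$, the same rate holds up to a factor 2.

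Our lower bounds range over all numbers of workers and use the mean-square form of Assumptions 2 and 3. The exact heterogeneity constant for fixed $\tau>0$, a tight heterogeneity term beyond quadratics, and stochastic gradients are not treated here.
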